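# Heteroscedasticity and the computational cost of de-biasing in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The de-biased group Lasso recovers one coefficient function of a high-dimensional varying coefficient model when very few covariates are active. We determine how accurately this function can be estimated when more are active, with and without a bound on running time. We assume Gaussian errors and a well-conditioned sub-Gaussian design. The regression of interest, and the regression of the target covariate on the others, each have at most $s$ nonzero coefficient functions, lying in a Sobolev ball of integer order $\alpha$. Suppose $s\le n^{(8\alpha-3)/(8\alpha+2)}$ and $s^{2+c}\le p\le n^{C}$, and put $x=sn^{-4\alpha/(4\alpha+1)}$. Up to logarithms, the minimax $L_2$ rate is $n^{-\alpha/(2\alpha+1)}+x^{1-1/(8\alpha^2+2\alpha+1)}$. When the error variance is constant, we attain this rate in polynomial time. When the variance may depend on the index variable, the minimax rate is unchanged. Under the bipartite planted clique conjecture, however, the best polynomial-time rate becomes $n^{-\alpha/(2\alpha+1)}+x^{1-1/(4\alpha+1)}$, up to arbitrarily small powers of $n$. Under the same conjecture we find the optimal polynomial-time rate for every intermediate amount of heteroscedasticity.

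**Keywords**: varying coefficient models; bias correction; minimax rate; heteroscedasticity; planted clique.

## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. observations from the model

$$Y_i=\sum_{j=1}^p g_j(Z_i)X_{i,j}+\sigma(Z_i)\epsilon_i. \tag{1}$$

Here $Z_i\in[0,1]$ is the index variable, $X_i\in\mathbb R^p$, and $\epsilon_i\sim \mathrm N(0,1)$ is independent of $(X_i,Z_i)$. At most $s$ of the functions $g_j$ are nonzero, and each has $\alpha$ derivatives. Our target is the single function $g_1$. An oracle who knew the other functions could estimate it at the rate $n^{-\alpha/(2\alpha+1)}$. We ask what is lost by not knowing them.

Klopp and Pensky [16] studied minimax estimation of all the $g_j$ together. Individual components are usually handled by de-biasing ([25], [22], [14]). Honda [12] developed the de-biased group Lasso for (1) with constant $\sigma$. He obtained a Gaussian expansion when the nodewise regressions are sparse and $s^2L^4(\log n)^2/n\to0$, where $L$ is the spline dimension. Related methods cover groups in linear models [18], additive models [11] and varying coefficient quantile regression [7].

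These papers give sufficient conditions. The usual bound on the remainder of a first-order correction is a product of two nuisance estimation errors. Even at the optimal nuisance rates this product is $sn^{-2\alpha/(2\alpha+1)}$, which exceeds the oracle rate once $s>n^{\alpha/(2\alpha+1)}$. For one coordinate of a linear model, the corresponding term $s\log p/n$ cannot be avoided and is attained in polynomial time [6].

A coefficient function behaves differently. We work with a well-conditioned sub-Gaussian design, and we assume that the regression of $X_{i,1}$ on the other covariates is also sparse and smooth. For $s\le n^{(8\alpha-3)/(8\alpha+2)}$ and $s^{2+c}\le p\le n^{C}$, we prove three statements.

1. The minimax rate is given by the formula in the abstract, up to logarithms, whether or not $\sigma$ is constant. Above the oracle regime it is polynomially smaller than the product bound.
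2. If $\sigma$ is constant, as in [12], a polynomial-time estimator attains that rate.
3. If $\sigma$ may vary, the best polynomial-time rate is polynomially slower whenever $s$ is polynomially larger than an explicit threshold below $\sqrt n$. We give this rate as a function of the $L_2$ distance from $\sigma^2$ to the constants. The lower bound assumes the bipartite planted clique conjecture.

Thus constant error variance does not affect the minimax rate, but under the conjecture it decides whether that rate can be reached efficiently.

The reason is as follows. A nuisance function can be detected well before it can be estimated, so only undetected functions need to cause bias. The $L_2$ norm of this bias is large when the undetected functions concentrate on a common small set of index values. Finding that set is in general a planted biclique problem. Under constant variance the set is visible in the local residual variance, and we can search again with extra weight on it.

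The closest computational result we know is that of Xie and Huang [24]. It concerns linear functionals with general loadings in a linear model, at sparsity above $\sqrt n/\log p$. Our barrier concerns a single covariate and starts polynomially below $\sqrt n$.

We use several existing ideas. The estimator combines double selection [1], greedy selection [8], quadratic detection statistics ([13], [5]), and fitting nuisance functions more finely than the target [9]. Residual sums of squares are used to measure missed signal in [19]. The statistical lower bound combines hidden sparse alternatives [6] with the random-sign and two-scale constructions of [20] and [15]. The reduction follows the approach of [2] and [10], using the rejection device of [17] and [4].

Section 2 defines the estimators and Section 3 states the results. Section 4 tabulates the exponents. Section 5 contains the main proofs, and the Supplement proves four lemmas.

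We write $\ell=\log n$. The constants $c,C>0$ depend only on the fixed constants in the assumptions and may change from line to line. We write $a\sim b$ if $c\le a/b\le C$, and $a\lesssim b$ if $a\le C\ell^{C}b$. The Euclidean and $L_2[0,1]$ norms are $\|\cdot\|$ and $\|\cdot\|_2$. The complement of an index set $T$ is $\overline T$. All bounds are for sufficiently large $n$.

## 2 The estimators

We select covariates for two regressions and then apply least squares. The first regression is that of $Y_i$ on $X_i$. The second is that of $X_{i,1}$ on $X_{i,-1}=(X_{i,2},\dots,X_{i,p})^T$.

• **Cells, bins and folds** : Let $K\le n^{1/(2\alpha+1)}$ be a power of two, specified in Section 3. Divide $[0,1]$ into $K$ equal *cells* $\mathcal C_k$. Let $L_0$ and $L_1$ be the smallest powers of two with

$$L_0\ge n^{2/(4\alpha+1)},\qquad L_1\ge (n^2K)^{1/(4\alpha+1)}.$$

A *resolution* is a power of two $L\in[L_0,L_1]$. It divides $[0,1]$ into $L$ equal *bins* $I_l$. We write $\mathrm{av}_k$ for the average over the $L/K$ bins in $\mathcal C_k$.

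The first half of the sample is cut into *folds* of size $n_1=\lfloor n/\ell^4\rfloor$. We will need only $O(\ell^3)$ of them.

Put $d=2\alpha$. Let $\phi_l(z)\in\mathbb R^d$ be a basis of the polynomials of degree less than $d$, orthonormal for the uniform distribution on $I_l$. For a given fold, let $m_l$ be the number of observations in $I_l$ and let $y_l$ be their responses. Let $V_{l,j}$ be the $m_l\times d$ matrix with rows $X_{i,j}\phi_l(Z_i)^T$, and let $V_{l,T}$ collect these matrices for $j\in T$. Finally, $Q_{l,T}$ is the projection onto the orthogonal complement of the columns of $V_{l,T}$. Undefined ratios and inverses are set to zero.

• **Screening** : A screening run takes one of the two regressions, a resolution $L$, and weights $w\in[0,\infty)^K$. It starts from $T=\emptyset$ and performs $\lceil\ell^2\rceil$ rounds.

Each round uses two new folds. On each of them compute $\widehat v_{l,j}=m_l^{-1}V_{l,j}^TQ_{l,T}\,y_l$, and call the results $\widehat v^{(1)}_{l,j}$ and $\widehat v^{(2)}_{l,j}$. Put

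$$U_k(J)=\sum_{j\in J}\mathrm{av}_k\big(\widehat v_{l,j}^{(1)T}\widehat v_{l,j}^{(2)}\big),\qquad U(J)=(U_1(J),\dots,U_K(J))^T. \tag{2}$$

Add to $T$ a set $J$ that maximizes $w^TU(J)$ subject to $|J|\le s$. The criterion is additive in $j$, so sorting finds this set. The output of the run is the final $T$.

An *exhaustive* run maximizes $\|U(J)\|$ instead, and uses no weights.

• **Variance weights** : Given a set $T$, use a new fold, the response $Y$ and the resolution $L_1$ to compute

$$\widehat\sigma_k^2=\mathrm{av}_k\Big(\frac{\|Q_{l,T}\,y_l\|^2}{\operatorname{tr}Q_{l,T}}\Big),\qquad w_k(T)=\Big|\widehat\sigma_k^2-\frac1K\sum_{k'=1}^K\widehat\sigma_{k'}^2\Big|. \tag{3}$$

• **The polynomial-time estimator $\widehat g_1$** :

*Step 1.* For both regressions, run the screening at resolution $L_0$ with $w=(1,\dots,1)^T$. Also run it at every resolution with $w$ equal to each coordinate vector. All these runs share the same folds.

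*Step 2.* Let $T^{(0)}$ be the output for $Y$ with constant weights, and put $t_*=\lceil3\ell\rceil$. For $t=0,\dots,t_*-1$, run the screening for $Y$ at resolution $L_1$ with weights $w(T^{(t)})$, using new folds. Add its output to $T^{(t)}$ to obtain $T^{(t+1)}$.

*Step 3.* Using new folds, run the screening for $X_1$ at resolution $L_1$ with weights $w(T^{(t_*)})$.

*Step 4.* Let $T_k$ be the union of all outputs, omitting the Step 1 runs whose weights were the coordinate vector of another cell. Remove the index 1. In cell $\mathcal C_k$, use the second half of the sample to regress $Y_i$ by least squares on

$$X_{i,1}\varphi_k(Z_i)\quad\text{and}\quad X_{i,j}\phi_l(Z_i)1\{Z_i\in I_l\},\qquad j\in T_k,\ I_l\subset \mathcal C_k.$$

The bins have resolution $L_1$. The vector $\varphi_k$ is a basis of the polynomials of degree less than $\alpha$, orthonormal for the uniform distribution on $\mathcal C_k$. If $\widehat b_k$ is the fitted coefficient of $X_{i,1}\varphi_k(Z_i)$, set $\widehat g_1=\varphi_k^T\widehat b_k$ on $\mathcal C_k$.

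Every set used above has at most $q=\lceil s\ell^4\rceil$ elements.

• **The exhaustive estimator $\widetilde g_1$** : Perform one exhaustive run at resolution $L_1$ for each regression. Then apply Step 4, with every $T_k$ equal to the union of the two outputs without the index 1.

## 3 Theoretical results

• **Basic assumptions** : Fix an integer $\alpha\ge1$ and constants $C_0\ge3$ and $c_p>0$. Let $\mathcal W$ be the Sobolev ball of functions $f$ with $f^{(\alpha-1)}$ absolutely continuous and $\|f\|_2^2+\|f^{(\alpha)}\|_2^2\le C_0^2$.

**Assumption VC** The density of $Z_i$, the function $\sigma$, and the eigenvalues of $\mathrm E(X_iX_i^T\mid Z_i)$ all lie in $[1/C_0,C_0]$. For every unit vector $u$, $\mathrm E[\exp\{(u^TX_i)^2/C_0^2\}\mid Z_i]\le2$.

**Assumption G** Every $g_j$ belongs to $\mathcal W$, and at most $s$ of them are nonzero.

**Assumption N** We have $X_{i,1}=\sum_{j\ge2}\gamma_j(Z_i)X_{i,j}+\eta_i$. Every $\gamma_j$ belongs to $\mathcal W$, at most $s$ of them are nonzero, and $\mathrm E(e^{t\eta_i}\mid X_{i,-1},Z_i)\le e^{C_0t^2/2}$ for all real $t$.

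**Assumption L** $p\le n^{c_p}$ and $1\le s\le n^{(8\alpha-3)/(8\alpha+2)}$.

Assumption L is in force throughout, and it always allows $s=\sqrt n$. The density of $Z_i$ and the function $\sigma$ need not be smooth. One of the nuisance covariates may be an intercept.

For $h\in[0,\infty]$, let $\mathcal P(h)$ be the set of laws that satisfy (1) and Assumptions VC, G and N, and for which

$$\|\sigma^2-c_\sigma\|_2\le h\quad\text{for some constant }c_\sigma\in[0,C_0^2].$$

Thus $\mathcal P(0)$ is the model with an unknown constant variance, and $\mathcal P(\infty)$ has no such restriction. With $x=sn^{-4\alpha/(4\alpha+1)}$, define

$$r_0=n^{-\alpha/(2\alpha+1)},\qquad r_1=x^{1-1/(8\alpha^2+2\alpha+1)},\qquad r_2=x^{1-1/(4\alpha+1)},$$

$$r(h)=r_1\vee\{x\,(h\wedge r_2)\}^{4\alpha/(8\alpha+1)}. \tag{4}$$

Assumption L gives $x\le n^{-3/(8\alpha+2)}$, so $r_1<r_2$. The rate $r(h)$ increases from $r(0)=r_1$ to $r_2$, which it reaches at $h=r_2$.

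• **Results on screening** : Put $\gamma_1=0$, and let $f=g$ or $f=\gamma$ according to the regression. Define

$$M_k^f(T)=K\sum_{j\notin T}\int_{\mathcal C_k}f_j^2,\qquad A_k=K\sum_j\int_{\mathcal C_k}\{(g_j^{(\alpha)})^2+(\gamma_j^{(\alpha)})^2\},\qquad R_k=L_1^{-2\alpha}A_k.$$

The first quantity measures the signal that $T$ misses in cell $k$. It decreases as $T$ grows. The other two control approximation errors, and $\sum_kA_k\le CsK$. Dropping the index $k$ denotes the corresponding vector in $\mathbb R^K$.

**Proposition 1** *Suppose that Assumptions VC, G, N and L hold. Each of the following holds with probability at least $1-n^{-2}$.*

*(a) The output $T$ of a screening run with fixed weights $w$ satisfies*
$$w^TM^f(T)\lesssim \frac{s\sqrt{LK}}{n}\|w\|+L^{-2\alpha}w^TA.$$

*(b) The output $T$ of an exhaustive run satisfies*
$$\|M^f(T)\|\lesssim \frac{s\sqrt{LK}}{n}+L^{-2\alpha}\|A\|+\frac{K\sqrt{sL}+K^2}{n}.$$

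The next result shows that the weights (3) locate the missed signal, up to the variation in $\sigma^2$. Put $H_k=K\int_{\mathcal C_k}|\sigma^2-c_\sigma|$.

**Proposition 2** *Suppose that Assumptions VC, G, N and L hold, and fix $T$ with $|T|\le q$. Put*
$$\omega=\sqrt{K\ell/n_1}+K^{-1}\sum_k\{M_k^g(T)+R_k+H_k\}.$$
*With probability at least $1-n^{-2}$, for all $k$,*
$$M_k^g(T)\le C\{w_k(T)+R_k+H_k+\omega\},\qquad w_k(T)\le C\{M_k^g(T)+R_k+H_k+\omega\}.$$

• **Results on the estimators** : Put $B_k^f=M_k^f(T_k\cup\{1\})+R_k$.

**Proposition 3** *Suppose that Assumptions VC, G, N and L hold. Conditionally on sets $T_k\subset\{2,\dots,p\}$ with $|T_k|\le q$ that are chosen from the first half of the sample, the output of Step 4 satisfies, uniformly,*
$$\|\widehat g_1-g_1\|_2^2=O_p\Big(\frac Kn+K^{-2\alpha}+\frac1n\sum_kB_k^g+\frac1K\sum_kB_k^gB_k^\gamma\Big).$$

**Theorem 1** *Suppose that Assumption L holds, and let $K$ be the largest power of two not exceeding $\{r_0\vee r(h)\}^{-1/\alpha}$. Then $\widehat g_1$ is computable in polynomial time and, uniformly over $\mathcal P(h)$,*
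$$\|\widehat g_1-g_1\|_2=O_p\{r_0+r(h)\ell^C\}.$$

**Theorem 2** *Suppose that Assumption L holds.*

*(a) Let $K$ be the largest power of two not exceeding $(r_0\vee r_1)^{-1/\alpha}$. Then $\|\widetilde g_1-g_1\|_2=O_p(r_0+r_1\ell^C)$ uniformly over $\mathcal P(\infty)$.*

*(b) If $p\ge s^2$, every estimator $\overline g_1$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(0)}P\{\|\overline g_1-g_1\|_2\ge c(r_0+r_1\ell^{-3})\}\ge\tfrac14 .$$

The minimax rate over $\mathcal P(h)$ is therefore $r_0+r_1$ up to logarithms, for every $h$. By Theorem 1, polynomial time suffices when $h=0$.

• **The computational lower bound** : We use the bipartite case of Conjecture 2.3 in [3], in the following form with polynomial slack.

**Hypothesis BPC** Let $N$ and $K$ tend to infinity, each bounded by a fixed power of the other. Let $s'\le N^{1/2-\delta}$ and $\kappa\le K^{1/2-\delta}$ for a fixed $\delta>0$. Under the null, an $N\times K$ matrix has independent fair bits as entries. Under the alternative, a uniformly chosen $s'\times\kappa$ submatrix is then set to one. For every sequence of randomized polynomial-time tests, the lower limit of the sum of the two error probabilities is at least $1/2$.

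Algorithms are given the parameters of the problem, and may use real arithmetic and Gaussian and uniform random numbers. An estimator must return a function whose $L_2$ norm can be computed in polynomial time, such as a piecewise polynomial.

**Theorem 3** *Suppose that Assumption L and Hypothesis BPC hold, and that $p\ge s^{2+c_1}$ for a fixed $c_1>0$. For every $\delta>0$, every sequence $h=h_n$, and every randomized polynomial-time estimator $\overline g_1$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(h)}P\{\|\overline g_1-g_1\|_2\ge c(r_0+r(h)n^{-\delta})\}\ge\tfrac14 .$$

Theorems 1 and 3 identify $r_0+r(h)$ as the optimal polynomial-time rate. Solving $r_1=r_0$ and $r_2=r_0$ for $s$ gives, respectively,

$$s_1=n^{\frac12-\frac1{(2\alpha+1)(4\alpha+1)}},\qquad s_2=n^{\frac12-\frac{4\alpha+3}{4(2\alpha+1)(4\alpha+1)}}. \tag{5}$$

**Corollary 1** *Suppose that Assumption L holds and $p\ge s^{2+c_1}$. Fix $\delta>0$.*

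*(a) If $s\le s_1n^{-\delta}$, the oracle rate $r_0$ is attainable over $\mathcal P(\infty)$, and it is attainable in polynomial time over $\mathcal P(0)$. If $s\ge s_1n^\delta$, no estimator attains it, even over $\mathcal P(0)$.*

*(b) If $s\le s_2n^{-\delta}$, the oracle rate is attainable in polynomial time over $\mathcal P(\infty)$. If $s\ge s_2n^\delta$ and Hypothesis BPC holds, it is not.*

**Remark 1** The high-dimensional lower bounds are proved for testing $H_0:g_1=0$, the problem simulated in [12]. When $r_1\ge r_0$, no test over $\mathcal P(0)$ has vanishing errors at $L_2$ distance $cr_1\ell^{-3}$. When $r(h)\ge r_0$, the same holds over $\mathcal P(h)$ for polynomial-time tests at distance $cr(h)n^{-\delta}$, under Hypothesis BPC.

**Remark 2** The computationally hard laws are very regular. Their designs are conditionally Gaussian with covariance tending to the identity. Their variance functions tend uniformly to one and satisfy $\sigma^2-1\in\mathcal W$.

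**Remark 3** The estimators use $s$ and $\alpha$, and $\widehat g_1$ uses $h$ through the choice of $K$. We do not treat adaptation or larger $s$. Our assumptions are not nested with those of [12]. We need no summability of the derivative bounds, but we require smooth nodewise coefficients and a bounded largest eigenvalue. Our conclusion is an $L_2$ rate, whereas [12] gives a Gaussian expansion. We do not derive Hypothesis BPC from the ordinary planted clique conjecture.

## 4 Numerical values of the exponents

The entries below are computed from (4) and (5), and are not simulation results. Entries for polynomial time with general $\sigma$ are optimal under Hypothesis BPC.

Table 1: Limiting value of $\log s/\log n$ for the oracle rate

| $\alpha$ | 1 | 2 | 3 |
|---|---|---|---|
| Product bound for first-order correction | 0.333 | 0.400 | 0.429 |
| Polynomial time, general $\sigma$ | 0.383 | 0.439 | 0.459 |
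| Polynomial time, constant $\sigma$ | 0.433 | 0.478 | 0.489 |
| Unrestricted time, either case | 0.433 | 0.478 | 0.489 |

Table 2: The exponent $a$ in the rate $n^{-a}$ when $s=\sqrt n$

| $\alpha$ | 1 | 2 | 3 |
|---|---|---|---|
| Oracle | 0.333 | 0.400 | 0.429 |
| Minimax, and polynomial time with constant $\sigma$ | 0.273 | 0.378 | 0.418 |
| Polynomial time, general $\sigma$ | 0.240 | 0.346 | 0.391 |

## 5 Proofs of theoretical results

Fix one of the two regressions, with coefficient functions $f$ and support $S$, and fix a resolution $L$. Let $\pi_{l,j}$ be the Taylor polynomial of $f_j$ of degree $\alpha-1$ at the left end of $I_l$. Let $\beta_l$ stack the coefficients of these polynomials in the basis $\phi_l$. Taylor's formula and the Cauchy–Schwarz inequality give

$$\sup_{z\in I_l}\sum_j\{f_j(z)-\pi_{l,j}(z)\}^2\le u_l:=L^{1-2\alpha}\sum_j\int_{I_l}(f_j^{(\alpha)})^2,\qquad \mathrm{av}_k(u_l)\le L^{-2\alpha}A_k. \tag{6}$$

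Consequently

$$\Big|M_k^f(T)^{1/2}-\{\mathrm{av}_k\|\beta_{l,\overline T}\|^2\}^{1/2}\Big|\le(L^{-2\alpha}A_k)^{1/2}. \tag{7}$$

In bin $l$ write $y_l=V_l\beta_l+\rho_l+e_l$. Here $V_l$ contains all regressors of the regression, $\rho_l$ is the approximation error, and $e_l$ is the noise. Put $\widehat\Sigma_l=V_l^TV_l/m_l$. Let $\Sigma_l$ be the second moment matrix of one row of $V_l$, given $Z_i\in I_l$.

**Lemma 1** *The eigenvalues of $\Sigma_l$ lie in $[c,C]$. Consider a fold or the second half of the sample, and let $n'$ be its size. With probability at least $1-n^{-4}$, the following hold in every bin:*

*(a) $m_l\sim n'/L$;*

*(b) $\|(\widehat\Sigma_l-\Sigma_l)_{J,J}\|_{\rm op}\le n^{-c}$ whenever $|J|\le3q$;*

*(c) $\|\rho_l\|^2\le Cm_lu_l$.*

We call this the *design event*. It depends only on the $Z_i$ and the regressors of the chosen regression.

For a set $T$, let $\zeta_l$ minimize $\zeta^T\Sigma_l\zeta$ subject to $\zeta_{\overline T}=\beta_{l,\overline T}$. Define

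$$\Phi_l(T)=\zeta_l^T\Sigma_l\zeta_l,\qquad v_l=\Sigma_l\zeta_l,\qquad F_l(J)=\|v_{l,J}\|^2.$$

Then $v_{l,T}=0$, the vector $\zeta_l$ is supported on $S\cup T$, and

$$\Phi_l(T)\sim\|\zeta_l\|^2\sim\|\beta_{l,\overline T}\|^2,\qquad F_l(S)\ge c\,\Phi_l(T),\qquad \Phi_l(T\cup J)\le\Phi_l(T)-c\,F_l(J). \tag{8}$$

The first relation follows from the eigenvalue bounds. The second follows from $\Phi_l(T)=\zeta_l^Tv_l\le\|\zeta_l\|F_l(S)^{1/2}$. For the third, subtract $v_{l,J}/\lambda_{\max}(\Sigma_l)$ from the $J$-coordinates of $\zeta_l$. In particular, $F_l(J)\le C\Phi_l(T)$.

Let $\Phi(T)$ and $F(J)$ be the vectors in $\mathbb R^K$ of the cell averages of these quantities.

**Lemma 2** *Fix $\delta>0$, $t>0$, $w\in\mathbb R^K$, and sets with $|T|\le q$ and $|J|\le s$. Condition on the designs of two folds that satisfy the design event. With probability at least $1-6e^{-t}$,*
$$|w^T\{U(J)-F(J)\}|\le\sum_k|w_k|\{\delta\Phi_k(T)+C_\delta L^{-2\alpha}A_k\}+C_\delta\|w\|\frac{\sqrt{stLK}+tK}{n_1}.$$

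**Proof of Proposition 1)** In each round the current set $T$ is independent of the two new folds. Let $\widehat J$ be the set chosen in that round.

(a) There are at most $(p+1)^s$ candidates $J$. Apply Lemma 2 to all of them with $t=Cs\ell$. Since $K\le L$, with probability at least $1-n^{-3}$,

$$\max_{|J|\le s}|w^T\{U(J)-F(J)\}|\le\delta w^T\Phi(T)+\Delta,\qquad \Delta=C_\delta\Big(L^{-2\alpha}w^TA+\frac{s\ell\sqrt{LK}}{n_1}\|w\|\Big).$$

The support $S$ is a candidate, so (8) gives $w^TF(\widehat J)\ge(c-2\delta)w^T\Phi(T)-2\Delta$. Fix a small $\delta$. The last part of (8) then yields

$$w^T\Phi(T\cup\widehat J)\le(1-c)\,w^T\Phi(T)+C\Delta .$$

The initial value is at most $n^C\|w\|$. After $\lceil\ell^2\rceil$ rounds we therefore have $w^T\Phi(T)\le C\Delta$. Relations (7) and (8) give the claim.

(b) Apply Lemma 2 to all $J$ and to a $1/2$-net of the unit sphere of $\mathbb R^K$ with at most $5^K$ points. Take $t=C(s\ell+K)$. With probability at least $1-n^{-3}$,

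$$\max_{|J|\le s}\|U(J)-F(J)\|\le2\delta\|\Phi(T)\|+\Delta',$$

where $\Delta'$ is the right side of (b) multiplied by $C_\delta\ell^C$. Hence $\|F(\widehat J)\|\ge(c-4\delta)\|\Phi(T)\|-2\Delta'$.

By (8), $0\le\Phi_k(T\cup\widehat J)\le\Phi_k(T)-cF_k(\widehat J)$. It follows that

$$\|\Phi(T\cup\widehat J)\|^2\le\|\Phi(T)\|^2-c^2\|F(\widehat J)\|^2.$$

Thus $\|\Phi(T)\|$ contracts by a fixed factor in each round until it is at most $C\Delta'$, and it never increases. We conclude as in (a). ∎

**Proof of Proposition 2)** Condition on a design that satisfies the design event. Write $Q_l=Q_{l,T}$ and $d_l=\operatorname{tr}Q_l\sim n_1/L_1$. Put

$$a_k=\mathrm{av}_k\{\|Q_l(V_l\beta_l+\rho_l)\|^2/d_l\}.$$

Lemma 1 gives $\|Q_lV_l\beta_l\|^2\sim m_l\|\beta_{l,\overline T}\|^2$. Together with (6), (7) and Lemma 1(c), this shows that

$$cM_k^g(T)-CR_k\le a_k\le C\{M_k^g(T)+R_k\}. \tag{9}$$

The difference $\widehat\sigma_k^2-a_k$ is the sum of a linear and a quadratic term in the noise. Put $\nu=\sqrt{K\ell/n_1}$. Each probabilistic bound below fails with probability at most $n^{-4}$.

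The linear term is centered Gaussian with variance at most $Ca_kK/n_1$. Its absolute value is therefore at most $a_k/2+C\nu^2$.

The quadratic term is a Gaussian quadratic form. Its matrix has operator norm and squared Frobenius norm at most $CK/n_1$. It is therefore within $C\nu$ of its conditional mean, which is $\mathrm{av}_k\{\sum_i(Q_l)_{ii}\sigma^2(Z_i)/d_l\}$.

We have $0\le(Q_l)_{ii}\le1$ and $\sum_i(Q_l)_{ii}=d_l$. So this mean differs from $c_\sigma$ by at most

$$\frac{CK}{n_1}\sum_{i:Z_i\in\mathcal C_k}|\sigma^2(Z_i)-c_\sigma|\le C(H_k+\nu^2).$$

The last step is Bernstein's inequality over the draw of the $Z_i$. Altogether, for all $k$,

$$|\widehat\sigma_k^2-c_\sigma-a_k|\le a_k/2+C(H_k+\nu). \tag{10}$$

By (9) and (10), the average of the $\widehat\sigma_k^2$ is within $C\omega$ of $c_\sigma$. Hence $w_k(T)$ is within $C\omega$ of $|\widehat\sigma_k^2-c_\sigma|$. Both claims now follow from (9) and (10). ∎

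**Proof of Proposition 3)** Fix a cell. Let $D$ have rows $X_{i,1}\varphi_k(Z_i)^T$. Let $Q$ project off the other regressors in Step 4, and put $G=D^TQD$. Let $\mathcal D$ be the intersection of the design events of both regressions on the second half of the sample.

On each bin, $\varphi_k^Tb$ is a polynomial of degree less than $d$. Applying Lemma 1(a) and (b) to $T_k\cup\{1\}$ in each bin gives $\lambda_{\min}(G)\ge cn/K$ on $\mathcal D$.

Let $\varphi_k^Tb_k$ be the Taylor polynomial of $g_1$ on the cell, and let $\overline r=g_1-\varphi_k^Tb_k$ there. Over all cells, $\|\overline r\|_2\le CK^{-\alpha}$. Let $e$, $\rho$ and $W$ have entries $\sigma(Z_i)\epsilon_i$, $X_{i,1}\overline r(Z_i)$ and $\sum_{j\ge2}X_{i,j}g_j(Z_i)$, respectively. Then

$$\widehat b_k-b_k=G^{-1}D^TQ(e+\rho+W).$$

On $\mathcal D$, the term with $e$ has conditional mean square at most $CK/n$. The term with $\rho$ has squared norm at most $C(K/n)\|\rho\|^2$, whose expectation is at most $CK\int_{\mathcal C_k}\overline r^2$.

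For the term with $W$, first subtract $\sum_{j\in T_k}X_{i,j}\pi_{l,j}(Z_i)$, which $Q$ annihilates. By (6), this gives

$$\mathrm E\|QW\|^2\le C(n/K)B_k^g.$$

Next use Assumption N to write $D=D^\eta+D^\gamma$, where $D^\eta$ has rows $\eta_i\varphi_k(Z_i)^T$. Both $Q$ and $W$ depend only on the $(X_{i,-1},Z_i)$, and $\eta_i$ is conditionally centered. Hence

$$\mathrm E\|D^{\eta T}QW\|^2\le C\,\mathrm E\|QW\|^2.$$

The product of an entry of $\varphi_k$ and a Taylor polynomial of $\gamma_j$ has degree at most $2\alpha-2<d$. So $Q$ also annihilates the polynomial parts of $D^\gamma$ with $j\in T_k$. On $\mathcal D$, Lemma 1 and (7) then give $\|QD^\gamma\|_F^2\le C(n/K)B_k^\gamma$.

Since $\|D^{\gamma T}QW\|\le\|QD^\gamma\|_F\|QW\|$, we obtain

$$\mathrm E\{1_{\mathcal D}\|G^{-1}D^TQW\|^2\}\le C\{(K/n)B_k^g+B_k^gB_k^\gamma\}.$$

Averaging over the cells and applying Markov's inequality finishes the proof. ∎

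For the next two proofs, put $\tau=s\sqrt{L_1K}/n$. The definitions of $L_0$ and $L_1$ give

$$\frac{s\sqrt{L_0}}n\sim sL_0^{-2\alpha}\sim x,\qquad \frac{\tau^2}K\sim x^2K^{1/(4\alpha+1)},\qquad x\sqrt K\le\tau\le CxK^{3/4},\qquad \sum_kR_k\le C\tau. \tag{11}$$

Assumption L and $K\le n^{1/3}$ also give $L_1\le Cn^{7/(12\alpha+3)}$, and therefore $sL_1/n\le n^{-c}$.

**Proof of Theorem 1)** The procedure uses polynomially many sorts and least squares fits. It has $O(K\ell)$ screening runs, and any random weights are independent of the folds used in their run. Thus the conclusions of Propositions 1 and 2 hold throughout, with probability tending to one.

*Consequences of Step 1.* We claim that, for $f=g$ and $f=\gamma$,

$$\sum_kB_k^f\lesssim xK,\qquad \max_kB_k^f\lesssim\tau,\qquad \|B^f\|\lesssim xK^{3/4}. \tag{12}$$

The first bound comes from the run with constant weights. The second comes from the single-cell runs at resolution $L_1$.

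For the third, put $t_k=1\vee\{A_k/(s\sqrt K)\}$, which is at most $C\sqrt K$. There is a resolution $L\sim L_0t_k^{2/(4\alpha+1)}$. The run for cell $k$ at this resolution gives

$$M_k^f(T_k\cup\{1\})\lesssim x\sqrt K\,t_k^{1/(4\alpha+1)}.$$

Over the cells with $t_k=1$, the sum of squares is $\lesssim x\sqrt K\sum_kB_k^f\lesssim x^2K^{3/2}$. Over the other cells it is $\lesssim x^2K\sum_{k:t_k>1}t_k\le Cx^2K^{3/2}$. Since $\|R\|\le C\tau$, (12) follows.

In particular, $n^{-1}\sum_kB_k^g\le K/n$, and

$$K^{-1}\sum_kB_k^gB_k^\gamma\lesssim x^2K^{1/2}. \tag{13}$$

*Consequences of Step 2.* Suppose that $h\le r_2$, and put $\overline\tau=\tau+K/\sqrt n+h\sqrt K$. We have $\|H\|\le h\sqrt K$. Every $T^{(t)}$ contains $T^{(0)}$, so in each use of Proposition 2,

$$\omega\lesssim\sqrt{K/n}+x+h,\qquad \|R\|+\|H\|+\omega\sqrt K\lesssim\overline\tau .$$

Let $a_t=\|M^g(T^{(t)})\|$. Monotonicity and Propositions 1 and 2 give

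$$a_{t+1}^2\le M^g(T^{(t)})^TM^g(T^{(t+1)})\lesssim\tau\|w(T^{(t)})\|+\overline\tau a_{t+1}\lesssim\overline\tau(a_t+\overline\tau).$$

The hidden factor does not depend on $t$. Hence $a_{t+1}\le a_t/2+C\ell^C\overline\tau$. Since $a_0\le n$ and $\overline\tau\ge n^{-1/2}$, we get $a_{t_*}\lesssim\overline\tau$. The final weights $w=w(T^{(t_*)})$ therefore satisfy $\|w\|\lesssim\overline\tau$.

*Consequences of Step 3.* Proposition 2 gives $B_k^g\le C(w_k+R_k+H_k+\omega)$. Proposition 1(a) for Step 3, together with (11) and (12), gives

$$w^TB^\gamma\lesssim\tau\overline\tau,\qquad R^TB^\gamma\lesssim\tau^2,\qquad H^TB^\gamma\lesssim hxK^{5/4},\qquad \omega\sum_kB_k^\gamma\lesssim\tau\overline\tau .$$

Thus $K^{-1}\sum_kB_k^gB_k^\gamma\lesssim\tau^2/K+\tau/\sqrt n+hxK^{1/4}$. Applying the arithmetic–geometric mean inequality to the middle term yields

$$K^{-1}\sum_kB_k^gB_k^\gamma\le K/n+C\ell^C\{x^2K^{1/(4\alpha+1)}+hxK^{1/4}\}. \tag{14}$$

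*Choice of $K$.* We have $K\le r(h)^{-1/\alpha}$ and

$$x=r_1^{1+1/(8\alpha^2+2\alpha)}=r_2^{1+1/(4\alpha)}.$$

If $h\ge r_2$, the right side of (13) is at most $r_2^2=r(h)^2$. If $h\le r_2$, then $hx\le r(h)^{2+1/(4\alpha)}$, so both terms in braces in (14) are at most $r(h)^2$. Finally, $K/n+K^{-2\alpha}\le C\{r_0\vee r(h)\}^2$. Proposition 3 gives the theorem. ∎

**Proof of Theorem 2(a))** By Proposition 1(b) and (11), for both regressions,

$$\frac{\|B^f\|^2}K\lesssim\frac{\tau^2}K+\frac Kn\cdot\frac{sL_1+K^2}n .$$

The factor $(sL_1+K^2)/n$ is at most $n^{-c}$, and $\tau^2/K\le Cr_1^2$. Also $n^{-1}\sum_kB_k^g\le K^2/n^2+\|B^g\|^2/K$. The claim follows from Proposition 3 and the Cauchy–Schwarz inequality. ∎

• **A family of hard laws** : Both lower bounds use the same construction. Here $K\le L\le\sqrt n$ are arbitrary positive integers. Put

$$N=\lfloor(p-1)/2\rfloor,\qquad s'=\lfloor(s-1)/2\rfloor,\qquad a^2=\frac{\sqrt{LK}}{n\ell^3},\qquad\overline\vartheta=s'a^2.$$

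We use the construction only when $s\ge n^c$, so that $s'\sim s$.

Fix a $C^\infty$ function $\psi$ supported on $[-1,1]$ with $\sum_{l\in\mathbb Z}\psi^2(t-l)=1$. Fix also a nonzero $C^\infty$ function $\Psi$ supported in $(0,1)$ with $0\le\Psi\le1$. Put $\Psi_k(z)=\Psi(Kz-k+1)$.

Choose sets $\mathcal R\subset\{1,\dots,N\}$ and $\mathcal K\subset\{1,\dots,K\}$ of sizes $s'$ and $\kappa$, and signs $\varepsilon_{\nu kl}=\pm1$. For $\nu\in\mathcal R$ and $\iota\in\{0,1\}$, define

$$\theta_{2\nu+\iota}(z)=a\sum_{k\in\mathcal K}\Psi_k(z)\sum_{l\equiv\iota\ (\mathrm{mod}\ 2)}\varepsilon_{\nu kl}\,\psi(Lz-l).$$

All other $\theta_j$ are zero. Translates of $\psi$ with the same parity do not overlap. Hence

$$\vartheta(z):=\sum_j\theta_j^2(z)=\overline\vartheta\sum_{k\in\mathcal K}\Psi_k^2(z),$$

which depends neither on $\mathcal R$ nor on the signs.

Let $Z$ be uniform. Given $Z$, draw $Y\sim\mathrm N(0,\varsigma^2(Z))$ and $X_1\sim\mathrm N(0,1)$ independently. For $\lambda\in(0,1]$ and $b\in\{0,1\}$, set

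$$X_j=\theta_j(Z)(\lambda Y+bX_1)+\text{an independent }\mathrm N(0,1)\text{ variable},\qquad j\ge2. \tag{15}$$

We use either (i) $\varsigma^2=1$, or (ii) $\varsigma^{-2}=1-\lambda^2\vartheta$.

**Lemma 3** *Suppose that*
$$\overline\vartheta\to0,\qquad a^2L^{2\alpha}\kappa/K\to0,\qquad \lambda\overline\vartheta K^\alpha\sqrt{\kappa/K}\to0. \tag{16}$$
*Then the law (15) satisfies (1) and Assumptions VC, G and N. If $b=0$, then $g_1=0$. If $b=1$, then $\|g_1\|_2\sim\lambda\overline\vartheta\sqrt{\kappa/K}$. In case (i), $\|\sigma^2-1\|_2\le\lambda^2\overline\vartheta\sqrt{\kappa/K}$ and $\sigma^2-1\in\mathcal W$. In case (ii), $\sigma\equiv1$.*

Now take the signs to be independent and fair, and condition on $(Z_i,Y_i,X_{i,1})_{i\le n}$. The *block* $(\nu,k)$ consists of the pairs $(X_{i,2\nu},X_{i,2\nu+1})$ with $Z_i\in\mathcal C_k$.

Given $\mathcal R$ and $\mathcal K$, the blocks are independent. A block outside $\mathcal R\times\mathcal K$ has the standard Gaussian law $P_{0,k}$. A block inside has a law $P_{1,k}$ that does not depend on $\nu$, $\mathcal R$ or $\mathcal K$. Let $\Lambda_k=dP_{1,k}/dP_{0,k}$.

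**Lemma 4** *The law $P_{1,k}$ can be sampled, and $\Lambda_k$ evaluated, in polynomial time. If $\overline\vartheta\to0$, then with probability tending to one, for all $k$,*
$$\int\Lambda_k^2\,dP_{0,k}\le1+C\ell^{-6},\qquad \int(\Lambda_k-2)_+\,dP_{0,k}\le C2^{-\ell^2}.$$

**Proof of Theorem 2(b))** First take independent standard normal covariates, uniform $Z$, $\sigma=1$, and only $g_1$ nonzero. The Kullback–Leibler divergence between two such samples is $n\|g_1-g_1'\|_2^2/2$. The classical bump construction with Fano's inequality [21, Section 2.6] then gives the lower bound $cr_0$ with probability at least $1/4$.

It remains to prove the bound $cr_1\ell^{-3}$ when $r_1\ge r_0$. Use case (ii) with

$$\lambda=1,\qquad\mathcal K=\{1\},\qquad K=\lceil r_1^{-1/\alpha}\rceil,\qquad L=\lceil(n^2K)^{1/(4\alpha+1)}\rceil .$$

Then $a^2L^{2\alpha}/K\sim\ell^{-3}$ and $\overline\vartheta K^{-1/2}\sim r_1\ell^{-3}\sim K^{-\alpha}\ell^{-3}$. So (16) holds and the laws belong to $\mathcal P(0)$. They have $g_1=0$ when $b=0$, and $\|g_1\|_2\sim r_1\ell^{-3}$ when $b=1$.

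Take $s'$ disjoint groups of $N_0=\lfloor N/s'\rfloor$ indices, and form $\mathcal R$ by choosing one index uniformly from each. Compare the resulting mixture with the reference law obtained by setting $\theta=0$ in (15) while keeping $\varsigma$. This reference law is the same for $b=0$ and $b=1$.

On the event of Lemma 4, the conditional $\chi^2$ divergence from the reference law is at most

$$(1+C\ell^{-6}/N_0)^{s'}-1\to0,$$

because $p\ge s^2$ implies $s'\le CN_0$. The mixtures for $b=0$ and $b=1$ are therefore at total variation distance $o(1)$.

Now threshold $\|\overline g_1\|_2$ at half the value of $\|g_1\|_2$ under $b=1$. The two error probabilities of this test sum to at least $1-o(1)$. Each error forces $\|\overline g_1-g_1\|_2\ge cr_1\ell^{-3}$, which proves the claim. ∎

**Proof of Theorem 3)** We may assume $\delta<1/4$. By Theorem 2(b), and by passing to subsequences, it suffices to treat the case

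$$r:=r(h)=\{x(h\wedge r_2)\}^{4\alpha/(8\alpha+1)}\ge r_0\vee r_1.$$

Use case (i) with $b=1$ and

$$K=\lceil r^{-1/\alpha}\rceil,\qquad L=\lceil n^{2/(4\alpha+1)}\rceil,\qquad \kappa=\lfloor K^{1/2-\delta}\rfloor,\qquad \lambda=r^{1+1/(4\alpha)}/x .$$

We have $\lambda\le1$ because $r\le r_2$, and $K\le L$ because $r\ge r_0$. Since $x\le r_1\le r$, we also have $\overline\vartheta\sim x\sqrt K\ell^{-3}\le C\ell^{-3}$. Moreover,

$$a^2L^{2\alpha}\frac\kappa K\le C\ell^{-3},\qquad \lambda\overline\vartheta\sqrt{\frac\kappa K}\sim\frac{rK^{-\delta/2}}{\ell^3},\qquad \lambda^2\overline\vartheta\sqrt{\frac\kappa K}\le\frac{C\lambda r}{\ell^3}=\frac{C(h\wedge r_2)}{\ell^3}.$$

By Lemma 3, these laws belong to $\mathcal P(h)$ and satisfy $\|g_1\|_2\ge2rn^{-\delta}$.

Both $N$ and $K$ lie between two fixed positive powers of $n$. The condition $p\ge s^{2+c_1}$ gives $s'\le N^{1/2-c}$. So Hypothesis BPC applies to these parameters.

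We turn an $N\times K$ bit matrix into a regression sample. Draw the $Z_i$ uniformly, and draw the $Y_i$ and $X_{i,1}$ as independent standard normal variables. Generate block $(\nu,k)$ from bit $(\nu,k)$ as follows.

- If the bit is one, sample from $P_{1,k}$.
- If the bit is zero, sample from the law with $P_{0,k}$-density proportional to $(2-\Lambda_k)_+$.

Any remaining covariate is standard normal. In the second case we draw from $P_{0,k}$ and accept with probability $(1-\Lambda_k/2)_+$. Each trial succeeds with probability at least $1/2$. Stopping after $n$ trials therefore costs at most $2^{-n}$ in total variation, and the whole map runs in polynomial time.

Put $\Delta_k=\int(\Lambda_k-2)_+dP_{0,k}$, so that $\int(2-\Lambda_k)_+dP_{0,k}=1+\Delta_k$. A fair bit produces a block with density

$$\frac12\Lambda_k+\frac{(2-\Lambda_k)_+}{2(1+\Delta_k)}.$$

The $L_1(P_{0,k})$ distance of this density from 1 is at most $\Delta_k$. A planted bit produces exactly $P_{1,k}$. There are only polynomially many blocks, so Lemma 4 shows that the total error is $o(1)$.

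Under the null, the output is thus within $o(1)$ of a sample in which $Y$ and all covariates are independent standard normal. This law belongs to $\mathcal P(0)$ and has $g_1=0$. Under the alternative, the output is within $o(1)$ of a mixture of samples from the laws (15).

Apply $\overline g_1$ to the output, and declare that a submatrix was planted when $\|\overline g_1\|_2\ge rn^{-\delta}$. This is a polynomial-time test. The sum of its error probabilities is at most

$$2\sup_{P\in\mathcal P(h)}P(\|\overline g_1-g_1\|_2\ge rn^{-\delta})+o(1).$$

By Hypothesis BPC, the lower limit of this quantity is at least $1/2$. Combining this with the bound $cr_0$ proves the theorem. ∎

Corollary 1 follows by substituting (5) into Theorems 1–3.

## References

[1] A. Belloni, V. Chernozhukov, and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.*, 81:608–650, 2014.

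[2] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*, 2013.

[3] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *Conference on Learning Theory*, 2020. arXiv:2005.08099.

[4] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*, 2018.

[5] C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, 51:312–333, 2023.

[6] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45:615–646, 2017.

[7] R. Dai and M. Kolar. Inference for high-dimensional varying-coefficient quantile regression. *Electronic J. Statist.*, 15:5696–5757, 2021.

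[8] A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *International Conference on Machine Learning*, 2011.

[9] J. Fan and W. Zhang. Statistical estimation in varying coefficient models. *Ann. Statist.*, 27:1491–1518, 1999.

[10] C. Gao, Z. Ma, and H. H. Zhou. Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.*, 45:2074–2101, 2017.

[11] K. Gregory, E. Mammen, and M. Wahl. Statistical inference in sparse high-dimensional additive models. *Ann. Statist.*, 49:1514–1536, 2021.

[12] T. Honda. The de-biased group Lasso estimation for varying coefficient models. Discussion Paper 2018-04, Graduate School of Economics, Hitotsubashi University, version of August 2019.

[13] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York, 2003.

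[14] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Machine Learning Research*, 15:2869–2909, 2014.

[15] E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 52:793–816, 2024.

[16] O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.*, 43:1273–1299, 2015.

[17] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 43:1089–1116, 2015.

[18] R. Mitra and C.-H. Zhang. The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electronic J. Statist.*, 10:1829–1873, 2016.

[19] R. Nickl and S. van de Geer. Confidence sets in sparse regression. *Ann. Statist.*, 41:2852–2876, 2013.

[20] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic J. Statist.*, 3:1305–1321, 2009.

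[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[22] S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 42:1166–1202, 2014.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, Cambridge, 2018.

[24] J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360, 2026.

[25] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Royal Statist. Soc. Ser. B*, 76:217–242, 2014.

# Supplement

## S.1 Technical proofs

We use the following standard bound [23, Sections 4.6–4.7]. Consider $m$ i.i.d. vectors in $\mathbb R^{D}$ whose unit linear forms have sub-Gaussian norm at most $C$. With probability at least $1-2e^{-t}$, their sample second moment matrix differs from its expectation, in operator norm, by at most

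$$C'\{\sqrt{(D+t)/m}+(D+t)/m\}. \tag{S.1}$$

**Proof of Lemma 1)** A linear form in a row of $V_l$ equals $\sum_jX_{i,j}b_j^T\phi_l(Z_i)$. The basis $\phi_l$ is uniformly bounded and orthonormal. By Assumption VC, given $Z_i\in I_l$, this form has second moment $\sim\sum_j\|b_j\|^2$ and sub-Gaussian norm at most $C(\sum_j\|b_j\|^2)^{1/2}$. This proves the eigenvalue bounds.

Since $sL_1/n\le n^{-c}$, we have $q\ell L/n'\le n^{-c}$. Part (a) follows from the binomial tail bound.

Now condition on the bin memberships. Part (b) follows from (S.1) with $t=Cq\ell$ and a union bound over at most $(p+1)^{3q}$ sets and $L$ bins. By (6), the entries of $\rho_l$ have sub-Gaussian norm at most $C\sqrt{u_l}$. Bernstein's inequality gives (c), with failure probability at most $2e^{-cm_l}$ in each bin. ∎

**Proof of Lemma 2)** On each fold write $\widehat v_{l,J}=a_l+\xi_l$, where

$$a_l=m_l^{-1}V_{l,J}^TQ_{l,T}(V_l\zeta_l+\rho_l),\qquad \xi_l=m_l^{-1}V_{l,J}^TQ_{l,T}\,e_l .$$

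We have used $Q_{l,T}V_l\beta_l=Q_{l,T}V_l\zeta_l$. Observe that

$$m_l^{-1}V_{l,J}^TQ_{l,T}V_l\zeta_l=(\widehat\Sigma_l\zeta_l)_J-(\widehat\Sigma_l)_{J,T}\{(\widehat\Sigma_l)_{T,T}\}^{-1}(\widehat\Sigma_l\zeta_l)_T .$$

Apply Lemma 1(b) to $J\cup T\cup S$, and use $v_{l,T}=0$ and Lemma 1(c). This gives

$$\|a_l-v_{l,J}\|\le Cn^{-c}\Phi_l(T)^{1/2}+Cu_l^{1/2}.$$

Since $F_l(J)\le C\Phi_l(T)$, it follows that

$$|a_l^{(1)T}a_l^{(2)}-F_l(J)|\le\tfrac\delta2\Phi_l(T)+C_\delta u_l,\qquad \|a_l\|^2\le C\{\Phi_l(T)+u_l\}. \tag{S.2}$$

Given the designs, the vectors $\xi_l$ are independent across bins and folds. They are centered, have dimension at most $ds$, and are sub-Gaussian with variance proxy $\chi:=CL/n_1$.

Put $w'_l=w_kK/L$ for $I_l\subset\mathcal C_k$. Then $\|w'\|=\sqrt{K/L}\,\|w\|$ and $\max_l|w'_l|\le(K/L)\|w\|$.

The cross term $\sum_lw'_la_l^{(1)T}\xi_l^{(2)}$ has variance proxy at most $C(K/n_1)\|w\|\sum_l|w'_l|\|a_l^{(1)}\|^2$. So for any $\delta'>0$, with probability at least $1-2e^{-t}$, its absolute value is at most

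$$\delta'\sum_l|w'_l|\|a^{(1)}_l\|^2+\frac{CtK\|w\|}{\delta'n_1}. \tag{S.3}$$

The other cross term satisfies the same bound.

For the product of the noise terms, first integrate over $\xi_l^{(2)}$. Then write $e^{y\|\xi\|^2/2}$ as a Gaussian average of exponentials of linear forms. For $y^2\chi^2\le1/2$ this gives

$$\mathrm E\exp(y\,\xi_l^{(1)T}\xi_l^{(2)})\le(1-y^2\chi^2)^{-ds/2}\le\exp(ds\,y^2\chi^2).$$

By the Chernoff bound, with probability at least $1-2e^{-t}$,

$$\Big|\sum_lw'_l\xi_l^{(1)T}\xi_l^{(2)}\Big|\le C\chi\big(\sqrt{st}\,\|w'\|+t\max_l|w'_l|\big)\le C\|w\|\frac{\sqrt{stLK}+tK}{n_1}. \tag{S.4}$$

Combine (S.2)–(S.4) and (6), taking $\delta'$ to be a small multiple of $\delta$. ∎

**Proof of Lemma 3)** Given $Z=z$, the density of $(Y,X)$ is proportional to

$$\exp\Big[-\tfrac12\Big\{y^2/\varsigma^2+x_1^2+\sum_{j\ge2}\big(x_j-\theta_j(\lambda y+bx_1)\big)^2\Big\}\Big].$$

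Completing the square in $y$ gives (1) with

$$\sigma^2=(\varsigma^{-2}+\lambda^2\vartheta)^{-1},\qquad g_1=-b\lambda\sigma^2\vartheta,\qquad g_j=\lambda\sigma^2\theta_j\quad(j\ge2).$$

The conditional covariance of $X_{-1}$ is $I+(\lambda^2\varsigma^2+b^2)\theta\theta^T$, and its conditional covariance with $X_1$ is $b\theta$. Hence

$$\gamma_j=\frac{b\theta_j}{1+(\lambda^2\varsigma^2+b^2)\vartheta}.$$

Given $(X_{-1},Z)$, the residual $\eta$ is centered Gaussian with variance at most one. The conditional covariance of $X$ is within $C\overline\vartheta^{1/2}$ of the identity in operator norm. This proves Assumption VC and the condition on $\eta$. At most $2s'+1\le s$ coefficient functions are nonzero in either regression.

It remains to check the Sobolev bounds. For $0\le i\le\alpha$,

$$|\theta_j^{(i)}|\le CaL^i,\qquad |\vartheta^{(i)}|\le C\overline\vartheta K^i.$$

These functions vanish outside a set of measure $\kappa/K$. The other factors in the formulas above are smooth functions of $\vartheta$ near zero, with derivatives bounded uniformly in $\lambda$.

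Since $K\le L$, the chain and product rules bound the Sobolev norms of $g_j$ and $\gamma_j$, $j\ge2$, by $CaL^\alpha\sqrt{\kappa/K}$. They bound those of $g_1$ and $\sigma^2-1$ by $C\lambda\overline\vartheta K^\alpha\sqrt{\kappa/K}$. Both bounds tend to zero by (16). The remaining claims follow from the formulas for $g_1$ and $\sigma^2$. ∎

**Proof of Lemma 4)** The law $P_{1,k}$ is the mixture of $\mathrm N(\sum_l\varepsilon_l\mu_l,I)$ over independent fair signs. The vector $\mu_l$ has entries

$$a\Psi_k(Z_i)\psi(LZ_i-l)(\lambda Y_i+bX_{i,1})$$

in the covariate whose parity matches that of $l$, and zeros in the other. These vectors have disjoint supports, and at most $4L/K$ of them are nonzero. Therefore

$$\Lambda_k(y)=\prod_l\cosh(\mu_l^Ty)\,e^{-\|\mu_l\|^2/2},$$

which proves the computational claims.

Since $n/L\ge\sqrt n$, Bernstein's inequality gives $\|\mu_l\|^2\le Ca^2n/L$ for all $k$ and $l$, with probability tending to one. On this event,

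$$\sum_l\|\mu_l\|^4\le\frac{Ca^4n^2}{LK}=C\ell^{-6}.$$

Let $m\le\lceil\ell^2\rceil$ be a positive integer, and put $y_l=m\|\mu_l\|^2$, which is at most $1/2$. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent fair signs. Gaussian integration gives

$$\int\Lambda_k^m\,dP_{0,k}=\prod_l\mathrm E\exp\Big[\frac{\|\mu_l\|^2}2\Big\{\Big(\sum_{i=1}^m\varepsilon_i\Big)^2-m\Big\}\Big]\le\prod_l\frac{e^{-y_l/2}}{\sqrt{1-y_l}}\le\exp\Big(\frac{m^2}2\sum_l\|\mu_l\|^4\Big).$$

Taking $m=2$ gives the first bound. Taking $m=\lceil\ell^2\rceil$ and using $(\Lambda_k-2)_+\le2^{1-m}\Lambda_k^m$ gives the second. ∎
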